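\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\nc}[1]{\Vert #1\Vert_{\mathcal{C}}}

\title{Understanding the Excess Risk of Relaxed Initialization\\
without the Divergence Term: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\textit{FedInit} is a federated learning (FL) method in which each client starts a round
from an extrapolation of the global model away from its previous local model. Under the
Polyak--\L{}ojasiewicz (P\L) condition, Sun, Shen and Tao bound its excess risk by an
optimization bias, a stability bias and a divergence bias. We give a short, self-contained
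proof of their theorem. One potential inequality controls the training error, and the
P\L{} inequality on a resampled dataset converts training error into test error. No two
training runs are compared, and no rate for the divergence term is needed. The resulting
bound has no divergence bias, its statistical term does not grow with training time, and
it does not use the Lipschitz assumption. The last point matters, because that assumption
and the P\L{} condition hold together only for constant objectives.
\end{abstract}

\section{Introduction}

In FL~\cite{mcmahan}, a server repeatedly averages models that clients have trained on
their own data. Heterogeneous data make these models drift apart~\cite{scaffold}. Sun,
Shen and Tao~\cite{sst} proposed \textit{FedInit} to counter this drift. Suppose that $N$
of $C$ clients take part in each of $T$ rounds, and that each client holds $S$ samples and
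takes $K$ local steps. Their main result~\cite[Theorem~6]{sst} is the excess risk bound
\begin{equation}\label{eq:target}
\cE_E\le
\underbrace{\widetilde{\mathcal O}\Big(\frac{D+L(\sigma_l^2+KG^2)}{NKT}\Big)}_{\text{optimization bias}}
+\underbrace{\mathcal O\Big(\frac{[\sigma_l(TK)^{cL}]^{\frac1{1+cL}}}{S}\Big)}_{\text{stability bias}}
+\underbrace{\widetilde{\mathcal O}\Big(\frac{\sqrt{D+G^2}\,K^{\frac{cL}{1+cL}}}{T^{\frac1{1+cL}}}\Big)}_{\text{divergence bias}},
\end{equation}
where $c>0$ is a learning rate constant and the other symbols are defined in
Section~\ref{sec:theory}. Its proof passes through six lemmas and three theorems. It
solves linked recursions for the local updates, the global update and the divergence
between local and global models. It then follows two runs on neighboring datasets,
optimizes a burn-in time, and inserts a separate rate for the divergence.

Most of this can be avoided. Relaxed initialization multiplies the disagreement between
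clients by $-\beta$, where $\beta$ is the relaxation coefficient, and moves their average
only by a centered sampling error. The average starting point therefore performs perturbed
gradient descent. Moreover, under the P\L{} condition every model with a small training
error has a small test error, however it was computed. This second idea is due to Lei and
Ying~\cite{leiying}.

Our contributions are the following.
\begin{itemize}
\item We prove \eqref{eq:target} from two elementary lemmas, with explicit constants,
without the Lipschitz assumption, and without the divergence bias
(Theorem~\ref{thm:main}). Appendices~\ref{app:opt} and~\ref{app:gen} contain the whole
argument, which also gives both optimization theorems of~\cite{sst}.
\item We clarify the scope of the theorem in two supplements that the main proof does not
use. The five original assumptions together force a constant objective
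(Proposition~\ref{prop:const}). If idle clients keep stale states, our rate persists for
$\beta<\min\{1,N/(C-N)\}$ and can fail for $\beta>N/(C-N)$ (Theorem~\ref{thm:stale}).
\end{itemize}

\section{Related Work}

\textbf{Consistency in FL.} The closest works are~\cite{sst}, its extension~\cite{shen},
and the account in~\cite{suntao}. Their optimization analyses keep track of the divergence
term. We instead follow an averaged auxiliary sequence, a standard device for local and
decentralized SGD~\cite{stich,koloskova}. Assigning hypothetical trajectories to idle
clients is also standard~\cite{yang,wang}. In decentralized FL, the same initialization
has been interpreted as a modified mixing step~\cite{oled}. Our
identity~\eqref{eq:mix} is a version of that interpretation with client sampling.

\textbf{Generalization in FL.} Both~\cite{sst} and~\cite{shen} adapt the coupling argument
of Hardt, Recht and Singer~\cite{hardt}. The stability bound in~\cite{shen} already has no
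divergence term, but it uses decaying steps, bounded losses and a Lipschitz condition, and
it grows with $T$. For centralized learning under the P\L{} condition, Charles and
Papailiopoulos~\cite{charles} and Lei and Ying~\cite{leiying} gave bounds that depend on
the algorithm only through its optimization error. Theorem~\ref{thm:gen} adapts the
replace-one argument of~\cite{leiying} to heterogeneous clients and to a variance
assumption, and we prove it in full. Lemma~\ref{lem:pi} is the classical path-length
argument for quadratic growth; see~\cite{karimi}. Bounded gradients are known to conflict
with strong convexity~\cite{nguyen}. Proposition~\ref{prop:const} is the P\L{} analogue,
for which we claim no priority; see~\cite{boumal} for much finer results on the structure
of globally P\L{} functions.

\section{Methodology}

\subsection{Preliminaries}

Client $i\in\mathcal C=\{1,\dots,C\}$ holds $S\ge2$ samples $z_{ij}\sim\mathcal D_i$, all
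independent. The losses $f_i(w;z)\ge0$ are differentiable in $w\in\mathbb R^d$ and
integrable in $z$. The empirical and population risks are
\[
f_i(w)=\frac1S\sum_{j=1}^S f_i(w;z_{ij}),\qquad
f(w)=\frac1C\sum_{i}f_i(w),\qquad
F(w)=\frac1C\sum_i\E_{z\sim\mathcal D_i}f_i(w;z).
\]
We write $f^\star=\min f$.

\subsection{Personalized Relaxed Initialization}

Client $i$ stores a state $m_i^t$, with $m_i^0=w^0$. Round $t$ of \textit{FedInit} is
\begin{equation}\label{eq:alg}
w_{i,0}^t=w^t+\beta(w^t-m_i^t),\qquad
w_{i,k+1}^t=w_{i,k}^t-\eta g_{i,k}^t\quad(0\le k<K),\qquad
w^{t+1}=\frac1N\sum_{i\in\cN}w_{i,K}^t .
\end{equation}
Here $g_{i,k}^t$ is the gradient at $w_{i,k}^t$ of the loss on one uniformly drawn local
sample, and $\cN$ is a fresh uniform $N$-subset of $\mathcal C$. All these draws are
independent. The local trajectories are defined for all clients, although only those in
$\cN$ are averaged.

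The analysis in~\cite[Section~4.3.3 and Lemma~4]{sst} applies the local recursion to every
client in every round. That is, it takes
\begin{equation}\label{eq:full}
m_i^{t+1}=w_{i,K}^t\quad\text{for all }i\in\mathcal C .
\end{equation}
We do the same except in Theorem~\ref{thm:stale}. That theorem treats the practical rule,
made explicit in~\cite{shen}, under which idle clients keep their old states:
\begin{equation}\label{eq:stale}
m_i^{t+1}=w_{i,K}^t\quad(i\in\cN),\qquad m_i^{t+1}=m_i^t\quad(i\notin\cN).
\end{equation}

\section{Theoretical Analysis}\label{sec:theory}

We define the errors, list the assumptions, and then state the theorems. The proofs are in
Appendix~\ref{app}.

\subsection{Excess Risk Error in FL}

With expectations over the data and the algorithm, let $D=\E[f(w^0)-f^\star]$ and
\[
\cE_E=\E[F(w^T)-f^\star]
=\underbrace{\E[F(w^T)-f(w^T)]}_{\cE_G}+\underbrace{\E[f(w^T)-f^\star]}_{\cE_O}.
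\]

\subsection{Assumptions}

The assumptions are numbered as in~\cite{sst}. Since the dataset is random, each is
understood to hold for almost every dataset, at all $w\in\mathbb R^d$, with deterministic
constants.

\begin{assumption}\label{a:smooth}
Each $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}\label{a:var}
For each $i$, $\frac1S\sum_j\Vert\nabla f_i(w;z_{ij})-\nabla f_i(w)\Vert^2\le\sigma_l^2$.
\end{assumption}
\begin{assumption}\label{a:het}
$\frac1C\sum_i\Vert\nabla f_i(w)\Vert^2\le G^2+B^2\Vert\nabla f(w)\Vert^2$, where $B\ge1$.
\end{assumption}
\begin{assumption}\label{a:lip}
The function $f$ is $L_G$-Lipschitz.
\end{assumption}
\begin{assumption}\label{a:pl}
$2\mu(f(w)-f^\star)\le\Vert\nabla f(w)\Vert^2$, where $\mu>0$.
\end{assumption}

\paragraph{Discussions.} We take $\mu\le L$, which is automatic unless $f$ is constant.
None of our theorems uses Assumption~\ref{a:lip}. The other four allow non-convex
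problems, such as $f_i(w;z)=\frac12(w+10\tanh w-z)^2$ with $|z|\le1$.

Our conditions on the parameters are that, for some $\lambda\in(0,1)$,
\begin{equation}\label{eq:step}
0\le\beta\le\frac18,\qquad
0<\eta KL\le\min\Big\{\frac16,\ \frac1N,\ \frac{(1-\lambda)N}{11B^2}\Big\}.
\end{equation}
They follow from those of~\cite[Theorem~6]{sst}. Indeed, that theorem requires
$\beta<\sqrt6/24<1/8$ and $\eta KL\le1/N$. Its constant $\lambda$, defined
in~\cite[Appendix~A.2.2]{sst}, satisfies $39\eta KLB^2/N<1-\lambda$. In particular,
$(\eta KL)^2\le\eta KL/N<1/36$.

\subsection{Main Theorems}

\subsubsection{Optimization Error $\cE_O$}

\begin{theorem}\label{thm:opt}
Let Assumptions~\ref{a:smooth}--\ref{a:het} and \eqref{eq:step} hold, and put
$V=13\sigma_l^2+11KG^2$. Then
\begin{equation}\label{eq:nonconvex}
\frac1T\sum_{t=0}^{T-1}\E\Vert\nabla f(w^t)\Vert^2
\le\frac{4D}{\lambda\eta KT}+\frac{2\eta LV}{\lambda N}.
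\end{equation}
If Assumption~\ref{a:pl} also holds, then
\begin{equation}\label{eq:opt}
\cE_O\le e^{-\lambda\mu\eta KT}D+\frac{\eta LV}{2\lambda\mu N}.
\end{equation}
\end{theorem}

In~\cite{sst} the role of $V$ is played by $\kappa_2\sigma_l^2+3\kappa_1KG^2$, with
$\kappa_2\ge13$ and $\kappa_1\ge17$. So \eqref{eq:opt} implies their Theorem~2, and
\eqref{eq:nonconvex} implies their Theorem~1 with $\lambda/2$ in place of $\lambda$.

\subsubsection{Generalization Error $\cE_G$}

\begin{theorem}\label{thm:gen}
Under Assumptions~\ref{a:smooth}, \ref{a:var} and~\ref{a:pl}, the output $w^T$ of any
randomized algorithm satisfies
\[
\cE_G\le\cE_E\le\frac{8L}{\mu}\,\cE_O+\frac{6\sigma_l^2}{\mu CS}.
\]
\end{theorem}

This one inequality takes the place of both the stability analysis and the divergence
analysis of~\cite{sst}.

\subsubsection{Excess Risk}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a:smooth}--\ref{a:het} and~\ref{a:pl} hold. If $\beta$ and
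$\eta=\frac{\log(\lambda\mu NKT)}{\lambda\mu KT}$ satisfy \eqref{eq:step}, then
\begin{equation}\label{eq:main}
\cE_E\le\frac{8L}{\lambda\mu^2NKT}
\Big(D+\frac{\log(\lambda\mu NKT)}{2\lambda\mu}\,L\,(13\sigma_l^2+11KG^2)\Big)
+\frac{6\sigma_l^2}{\mu CS}.
\end{equation}
\end{theorem}
\begin{proof}
Substitute \eqref{eq:opt} into Theorem~\ref{thm:gen}.
\end{proof}

\textbf{Recovering \eqref{eq:target}.} The constants hidden in \eqref{eq:target} depend on
problem constants such as $L$, $\mu$, $\lambda$ and $L_G$. The first term of
\eqref{eq:main} is the optimization bias, with an additional factor $8L/\mu$ in the
constant. The second is at most
\[
\frac{6\max\{1,\sigma_l\}^2}{\mu C}\cdot\frac{[\sigma_l(TK)^{cL}]^{\frac1{1+cL}}}{S}
\qquad\text{for every }c>0,
\]
which is the stability bias. (For the $L_G$-Lipschitz sample losses used
in~\cite[Appendix~A.3]{sst}, one can take $\sigma_l\le L_G$ in the prefactor.) The
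divergence bias is nonnegative, so \eqref{eq:target} follows. The further conditions
$\eta\le c/t$ and $\eta\le N/(2CKL)$ of~\cite{sst} are not needed.

\textbf{The Lipschitz assumption.} Dropping Assumption~\ref{a:lip} is what gives the
theorem content.

\begin{proposition}\label{prop:const}
Under Assumptions~\ref{a:smooth}, \ref{a:lip} and~\ref{a:pl}, the function $f$ is almost
surely constant in $w$, and $\cE_E=0$ for every algorithm.
\end{proposition}

Thus, when all five assumptions are imposed, \eqref{eq:target} holds with any nonnegative
hidden constants and under either rule \eqref{eq:full} or \eqref{eq:stale}.
Theorem~\ref{thm:main} does not rely on this degeneracy.

\subsubsection{Stale Local States}

\begin{theorem}\label{thm:stale}
Use rule \eqref{eq:stale} with $N<C$ and $0\le\beta<1$, under
Assumptions~\ref{a:smooth}--\ref{a:het} and~\ref{a:pl}. Put $p=N/C$ and
$\alpha=\beta(C-N)/N$.
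\begin{enumerate}
\item[(a)] Suppose $\alpha<1$. Let $b=\max\{\alpha,\beta\}$, $\delta=p(1-b)/4$ and
$\gamma=\eta K/(1-\alpha)$. If $\gamma L\le\delta^2/(160NB^2)$, then
\[
\cE_O\le3e^{-\mu\gamma T/2}D+\frac{120\gamma L(\sigma_l^2+KG^2)}{\mu NK}.
\]
\item[(b)] Suppose $\alpha>1$. There is a quadratic problem on which the learning rate of
Theorem~\ref{thm:main} gives $\cE_E\to\infty$ as $T\to\infty$.
\end{enumerate}
\end{theorem}

In case (a), the choice $\gamma=2\log(NKT)/(\mu T)$ is admissible for large $T$, and
Theorem~\ref{thm:gen} again gives the rate \eqref{eq:main}. At $10\%$ participation the
threshold is $\beta=1/9$. This is consistent with~\cite[Table~3]{sst}, where $\beta=0.1$
trains well and $\beta=0.15$ diverges.

\section{Conclusion}

The excess risk bound for \textit{FedInit} follows from one potential inequality and one
resampling argument. Under the P\L{} condition, client inconsistency enters this bound
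only through the training error, so no separate divergence bias is required.

\textbf{Limitations.} We bypass the intermediate stability and divergence estimates
of~\cite[Theorems~3--5]{sst} and make no claim about them. Theorem~\ref{thm:gen} needs the
P\L{} condition and costs a factor $8L/\mu$ on the training error. Our bounds do not
explain the observed advantage of $\beta>0$ over $\beta=0$.

\appendix
\section{Proofs}\label{app}

\subsection{Proofs for the Optimization Error}\label{app:opt}

We condition on the dataset. The bounds are affine in $D$, so they can be averaged over
the data afterwards. Put $\tau=\eta K$.

For a family $y=(y_i)_{i\in\mathcal C}$ of random vectors, let $\bar y$ and $y_\cN$ be its
averages over $\mathcal C$ and $\cN$, and let
$\nc{y}^2=\frac1C\sum_i\E\Vert y_i\Vert^2$. A single vector counts as a constant family,
and $w_k^t$ denotes $(w_{i,k}^t)_i$. For any random vector $x$, and for $y$ independent of
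$\cN$,
\begin{equation}\label{eq:sample}
\nc{y-\bar y}\le\nc{y-x},\qquad
\E\Vert y_\cN-\bar y\Vert^2\le\frac1N\nc{y-\bar y}^2 .
\end{equation}
The first inequality says that the mean minimizes the squared deviation. The second is the
variance formula for sampling without replacement, with the factor $\frac{C-N}{C-1}$
dropped.

\subsubsection{Important Lemma}

\begin{lemma}[One round]\label{lem:round}
Fix a round and omit its index. Let $x$ be a random point determined before the round, and
put
\[
a=\E\Vert\nabla f(x)\Vert^2,\quad
s=\frac{\sigma_l}{\sqrt K}+\sqrt{G^2+B^2a},\quad
R=\max_{0\le k\le K}\nc{w_k-x},\quad
\bar g=\frac1{CK}\sum_{i}\sum_{k<K}g_{i,k}.
\]
\begin{enumerate}
\item[(a)] For all $k\le K$, $\nc{w_k-w_0}\le\tau(s+LR)$.
\item[(b)] Let $x^+=x-\gamma\bar g+\xi$, where $0<\gamma L\le\frac12$ and $\xi$ has mean
zero given the past and all local trajectories of the round. Then
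\[
\E f(x^+)\le\E f(x)-\frac\gamma2a+\frac{\gamma L^2}2R^2
+\frac{L\gamma^2\sigma_l^2}{CK}+\frac L2\E\Vert\xi\Vert^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $g_{i,k}=\varepsilon_{i,k}+\nabla f_i(x)+[\nabla f_i(w_{i,k})-\nabla f_i(x)]$. The
noises $\varepsilon_{i,k}$ are conditionally centered and pairwise orthogonal, with second
moments at most $\sigma_l^2$. Summed over at most $K$ steps, the three parts have norms
$\nc{\cdot}$ at most $\sqrt K\sigma_l$, $K\sqrt{G^2+B^2a}$ and $KLR$. This proves (a).

For (b), write $\bar g=v+\bar\varepsilon$, where $\bar\varepsilon$ is the average of the
$CK$ noises. Then $\E\Vert\bar\varepsilon\Vert^2\le\sigma_l^2/(CK)$ and
$\E\Vert v-\nabla f(x)\Vert^2\le L^2R^2$. By smoothness,
\[
\E f(x^+)\le\E f(x)-\gamma\E\langle\nabla f(x),v\rangle
+L\gamma^2\big(\E\Vert v\Vert^2+\E\Vert\bar\varepsilon\Vert^2\big)
+\frac L2\E\Vert\xi\Vert^2 .
\]
Now use
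$2\langle\nabla f(x),v\rangle=\Vert\nabla f(x)\Vert^2+\Vert v\Vert^2-\Vert v-\nabla f(x)\Vert^2$
and $L\gamma^2\le\gamma/2$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:opt}}

Apply Lemma~\ref{lem:round} at the average starting point $x^t=\bar w_0^t$, and put
$r_t=\nc{w_0^t-x^t}$. Since $w_{i,0}^{t+1}=(1+\beta)w^{t+1}-\beta w_{i,K}^t$ and
$\bar w_K^t=x^t-\tau\bar g^t$,
\begin{equation}\label{eq:mix}
x^{t+1}=x^t-\tau\bar g^t+\underbrace{(1+\beta)(w^{t+1}-\bar w_K^t)}_{\xi},\qquad
w_{i,0}^{t+1}-x^{t+1}=-\beta\,(w_{i,K}^t-\bar w_K^t).
\end{equation}
The sampling error $\xi$ is centered. By \eqref{eq:sample},
$\E\Vert\xi\Vert^2\le(1+\beta)^2R_t^2/N$ and $r_{t+1}\le\beta R_t$. Define
\[
e_t=\E f(x^t)-f^\star,\qquad \Phi_t=e_t+\frac{8L}Nr_t^2,\qquad\text{so that }\Phi_0=D .
\]
Part (b), with $\gamma=\tau$ and $\tau L\le1/N$, gives
\[
\Phi_{t+1}\le e_t-\frac\tau2a_t
+\frac LN\Big[\frac12+\frac{(1+\beta)^2}2+8\beta^2\Big]R_t^2
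+\frac{L\tau^2\sigma_l^2}{NK}.
\]
Part (a), with $\tau L\le\frac16$, gives $\frac56R_t\le r_t+\tau s_t$, and hence
\[
R_t^2\le\frac{108}{25}\Big(r_t^2+\frac{\tau^2\sigma_l^2}K+\tau^2(G^2+B^2a_t)\Big).
\]
For $\beta\le\frac18$ the square bracket is at most $\frac{161}{128}$, and
$\frac{161}{128}\cdot\frac{108}{25}<\frac{11}2$. Since $11\tau LB^2/N\le1-\lambda$, we
obtain
\begin{equation}\label{eq:potential}
\Phi_{t+1}\le\Phi_t-P_t+\frac{\tau\eta LV}{2N},\qquad
P_t=\frac{\lambda\tau}2a_t+\frac{5L}{2N}r_t^2 .
\end{equation}

\emph{Proof of \eqref{eq:opt}.} We have $a_t\ge2\mu e_t$ and
$\lambda\mu\tau\le\frac16<\frac5{16}$, so $P_t\ge\lambda\mu\tau\Phi_t$. Iterating
\eqref{eq:potential} bounds $\Phi_T$ by the right side of \eqref{eq:opt}. The
initialization of round $T$ does not affect the output $w^T$, so we may take $\beta=0$ in
the last use of \eqref{eq:mix}. Then $x^T=w^T$ and $\Phi_T=\E f(w^T)-f^\star$.

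\emph{Proof of \eqref{eq:nonconvex}.} We have $x^0=w^0$ and
$x^t-w^t=\beta(w^t-\bar w_K^{t-1})$ for $t\ge1$. So \eqref{eq:sample} and \eqref{eq:mix}
give $\E\Vert x^t-w^t\Vert^2\le r_t^2/N$. Therefore
$\E\Vert\nabla f(w^t)\Vert^2\le2a_t+2L^2r_t^2/N\le4P_t/(\lambda\tau)$. Sum
\eqref{eq:potential} over $t<T$. \qed

\subsection{Proofs for the Generalization Error}\label{app:gen}

\subsubsection{Important Lemma}

\begin{lemma}[A nearby minimizer]\label{lem:pi}
Under Assumptions~\ref{a:smooth} and~\ref{a:pl}, gradient descent on $f$ from $w$ with
step $1/L$ converges to a minimizer $\pi(w)$. The map $\pi$ is continuous, and
$\Vert w-\pi(w)\Vert^2\le\frac8\mu(f(w)-f^\star)$.
\end{lemma}

\begin{proof}
Let $u_k$ be the iterates and $h_k=\sqrt{f(u_k)-f^\star}$. Smoothness and the P\L{}
inequality give
\[
2h_k(h_k-h_{k+1})\ge h_k^2-h_{k+1}^2\ge\frac{\Vert\nabla f(u_k)\Vert^2}{2L}
\ge\sqrt{\mu/2}\;h_k\Vert u_{k+1}-u_k\Vert .
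\]
Thus $\Vert u_{k+1}-u_k\Vert\le\sqrt{8/\mu}\,(h_k-h_{k+1})$; both sides vanish if $h_k=0$.
Telescoping shows that the limit exists and that
$\Vert u_k-\pi(w)\Vert\le\sqrt{8/\mu}\,h_k$. The middle inequality also gives
$h_k^2\le(1-\mu/L)^kh_0^2$. Hence $\pi(w)$ is a minimizer, and the convergence is locally
uniform in $w$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:gen}}

Put $n=CS$. Draw an independent copy $(z'_{ij})$ of the dataset, and let
$\phi_{ij}=f_i(\cdot\,;z'_{ij})-f_i(\cdot\,;z_{ij})$. Almost surely,
\begin{equation}\label{eq:pairs}
\sum_{i,j}\Vert\nabla\phi_{ij}(w)\Vert^2\le6n\sigma_l^2\qquad\text{for all }w .
\end{equation}
To see this, fix $i$ and a set $J$ of at most $S/2$ indices. The points $z_{ij},z'_{ij}$
with $j\in J$ form part of an i.i.d.\ sample of size $S$ from $\mathcal D_i$.
Assumption~\ref{a:var} for that sample gives
$\sum_{j\in J}\Vert\nabla\phi_{ij}(w)\Vert^2\le2S\sigma_l^2$. Three such sets cover
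$\{1,\dots,S\}$.

\emph{The nearby minimizer generalizes.} Let $u=\pi(w^T)$, so that $f(u)=f^\star$ and
$\nabla f(u)=0$. Replacing $z_{ij}$ by $z'_{ij}$ turns $f$ into $f^{ij}=f+\phi_{ij}/n$,
which has the same law as $f$. The P\L{} inequality for $f^{ij}$ at $u$ reads
\[
f^\star+\frac{\phi_{ij}(u)}n-\min f^{ij}\le\frac{\Vert\nabla\phi_{ij}(u)\Vert^2}{2\mu n^2}.
\]
The two minima have the same finite expectation, so they cancel on averaging. Since $u$ is
independent of the copy, $\frac1n\sum_{i,j}\E\phi_{ij}(u)=\E[F(u)-f^\star]$. Summing over
$i,j$ and using \eqref{eq:pairs}, we get
\begin{equation}\label{eq:erm}
\E[F(u)-f^\star]\le\frac{3\sigma_l^2}{\mu n}.
\end{equation}

\emph{Returning to the output.} For fixed points $w$ and $y$, smoothness gives
\begin{equation}\label{eq:reflect}
f(w)+f(2y-w)\le2f(y)+L\Vert w-y\Vert^2 .
\end{equation}
Bound $f(2y-w)$ below by $f^\star$ and average over the data. This yields the deterministic
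inequality
\[
F(w)-\E f^\star\le2\big(F(y)-\E f^\star\big)+L\Vert w-y\Vert^2\qquad\text{for all }w,y .
\]
Set $w=w^T$ and $y=u$, take expectations, and apply \eqref{eq:erm} and
Lemma~\ref{lem:pi}. This gives the bound on $\cE_E$. Finally, $\cE_G\le\cE_E$ because
$\cE_O\ge0$. \qed

\medskip
The proof of Theorem~\ref{thm:main}, and so of \eqref{eq:target}, is now complete.

\subsection{Proofs of the Supplementary Results}

\subsubsection{Proof of Proposition~\ref{prop:const}}

Assumptions~\ref{a:lip} and~\ref{a:pl} give $f-f^\star\le L_G^2/(2\mu)$. By
Lemma~\ref{lem:pi}, $\Vert w-\pi(w)\Vert\le2L_G/\mu$ for all $w$. Fix $y\in\mathbb R^d$.
The continuous map $w\mapsto y+w-\pi(w)$ sends the closed ball of radius $2L_G/\mu$ about
$y$ into itself, so it has a fixed point by Brouwer's theorem. At that point $\pi(w)=y$.
Thus every $y$ minimizes $f$, and $F\equiv\E f^\star$. \qed

\subsubsection{Proof of Theorem~\ref{thm:stale}}

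\emph{Part (a).} We apply Lemma~\ref{lem:round} at a different point $x^t$, defined by
\[
(1-\alpha)x^t=(1+\beta)w^t-(\alpha+\beta)\bar m^t ,\qquad\text{and put }M_t=\nc{m^t-x^t}.
\]
Then $x^0=w^0$ and $M_0=0$. Using $\alpha+\beta=\beta/p$ and
$\bar m^{t+1}-\bar m^t=p(w^{t+1}-m^t_\cN)$, we find
\begin{gather*}
x^{t+1}-x^t=\frac{(w_K^t-w_0^t)_\cN}{1-\alpha},\qquad
w_{i,0}^t-x^t=\alpha(\bar m^t-x^t)-\beta(m_i^t-\bar m^t),\\
w^t-x^t=\frac{\alpha+\beta}{1+\beta}(\bar m^t-x^t).
\end{gather*}
The families $\bar m^t-x^t$ and $m^t-\bar m^t$ are orthogonal. Hence
$\nc{w_0^t-x^t}\le bM_t$ and $\nc{w^t-x^t}\le M_t$. As
$\tau L\le\gamma L\le\frac12$, Lemma~\ref{lem:round}(a) gives
\[
R_t\le2(M_t+\gamma s_t),\qquad \nc{w_K^t-w_0^t}\le(1-\alpha)W_t,\qquad
\text{where }W_t=2\gamma(s_t+LM_t).
\]
So $\nc{x^{t+1}-x^t}\le W_t$, and $x^{t+1}=x^t-\gamma\bar g^t+\xi$ with a centered
sampling error satisfying $\E\Vert\xi\Vert^2\le W_t^2/N$.

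Each state is refreshed with probability $p$, independently of the local trajectories.
Since $\sqrt{1-p+pb^2}\le1-2\delta$ and $4\gamma L\le\delta$,
\[
M_{t+1}\le\sqrt{(1-p)M_t^2+p(bM_t+W_t)^2}+W_t\le(1-2\delta)M_t+2W_t
\le(1-\delta)M_t+4\gamma s_t .
\]
Square this using convexity, and apply Lemma~\ref{lem:round}(b) with
$e_t=\E f(x^t)-f^\star$:
\begin{equation}\label{eq:two}
M_{t+1}^2\le(1-\delta)M_t^2+\frac{16\gamma^2}{\delta}s_t^2,\qquad
e_{t+1}\le e_t-\frac\gamma2a_t+5\gamma L^2M_t^2+\frac{9L\gamma^2}Ns_t^2 .
\end{equation}
Let $\Sigma=\sigma_l^2/K+G^2$, so that $s_t^2\le2\Sigma+2B^2a_t$, and let
$\Psi_t=e_t+10\gamma L^2M_t^2/\delta$. The bound on $\gamma L$ and the P\L{} inequality
give
\[
\Psi_{t+1}\le\Psi_t-\frac\gamma2a_t-5\gamma L^2M_t^2+\frac{10L\gamma^2}Ns_t^2
\le\Big(1-\frac{\mu\gamma}2\Big)\Psi_t+\frac{20L\gamma^2\Sigma}N .
\]
Therefore $e_t\le Q_t:=(1-\mu\gamma/2)^tD+40L\gamma\Sigma/(\mu N)$. Since $a_t\le2Le_t$,
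\[
L\gamma^2s_t^2\le\Big(\frac{\gamma\mu N}{20}+4\gamma^2L^2B^2\Big)Q_t
\le\frac{\delta^2}{32}Q_t .
\]
Also $Q_{t+1}\ge(1-\delta/2)Q_t$, so the first inequality in \eqref{eq:two} gives
$LM_t^2\le Q_t$ by induction. Finally, \eqref{eq:reflect} yields
$\E f(w^T)-f^\star\le2e_T+LM_T^2\le3Q_T$.

\emph{Part (b).} Take $d=1$, $f_i(w;z)=w^2/2$ and $w^0=1$, and put $q=(1-\eta)^K$. Then
\[
\E w^{t+1}=q\big((1+\beta)\E w^t-\beta\E\bar m^t\big),\qquad
\E\bar m^{t+1}=(1-p)\E\bar m^t+p\,\E w^{t+1}.
\]
This linear system has characteristic polynomial
\[
\chi(\nu)=\nu^2-\big(1-p+q+q\beta(1-p)\big)\nu+q(1+\beta)(1-p).
\]
As $T\to\infty$ we have $1-q\asymp(\log T)/T$. The roots satisfy $\nu_1\to1$ and
$\nu_2\to(1+\beta)(1-p)$, and the latter limit exceeds $1$ because $\alpha>1$. From
$\E w^0=1$ and $\E w^1=q$,
\[
\E w^T=(1-\theta)\nu_1^T+\theta\nu_2^T,\qquad\theta=\frac{q-\nu_1}{\nu_2-\nu_1}.
\]
Since $(q-\nu_1)(q-\nu_2)=\chi(q)=q\beta(1-p)(1-q)$, we have $|\theta|\asymp(\log T)/T$.
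Hence $|\E w^T|\to\infty$, and $\cE_E\ge\frac12(\E w^T)^2\to\infty$. \qed

\end{document}
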